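\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\nfm}{\textsc{nfm}}

\title{The Noisy Flow Mechanism\\ for Differentially Private Release of Score Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large margin mechanism selects a good item after privately bounding how many items are nearly best. We ask what it costs to publish this information for all margins at once. There are $K$ scores in $[0,1]$, and each of $n$ individuals can move every score by $1/n$. The goal is to release the sorted list of scores to within $\tau$. More generally, the scores lie in $[0,1]^d$ and are released as an unlabeled point set.

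We give an $(\alpha,\delta)$-differentially private algorithm that needs
$n=O_d\big(2^{\log^*K}\,\tau^{-1-d/2}\sqrt{\ln(1/\delta)}/\alpha\big)$
records when $\ln(1/\delta)\le\tau^{-d}$. For large universes and small $\delta$, this is optimal up to a constant factor among algorithms that see the data through the scores. For arbitrary algorithms it is optimal apart from the first factor, which cannot be reduced below order $\sqrt{\log^*K}$. We apply the algorithm to itemset frequencies and to the shell decomposition of a hypothesis class.
\end{abstract}

\section{Introduction}

In private maximization, a sensitive dataset $D$ of $n$ records gives a score $f(i,D)$ to each of $K$ items, and one wants an item of high score. In the worst case this takes order $\log K$ records \cite{MT07,SU17}. Chaudhuri, Hsu and Song \cite{CHS14} showed that fewer records suffice when few items come close to the maximum. Their large margin mechanism rests on the observation that \emph{how many} items are near the top is easier to learn privately than \emph{which} items they are.

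This paper asks how far that observation goes. The number of items within each distance of the top is recorded by the sorted list
\[
 f^{(1)}(D)\ge f^{(2)}(D)\ge\dots\ge f^{(K)}(D),
\]
which we call the \emph{profile}. It determines every margin condition of \cite{CHS14}. It also determines the number of frequent itemsets at every support threshold, and the sizes of the empirical error shells of a hypothesis class \cite{LM04}. With several criteria, such as two kinds of classification error, the profile becomes an unlabeled set of $K$ points in $[0,1]^d$. We want to release the whole profile to accuracy $\tau$, with no slack in the ranks and no bound on how many items one individual affects.

Our main result is that, for fixed $d$ and in the usual range of parameters, the number of records needed by an algorithm that works from the scores is
\begin{equation}\label{eq:main}
 \Theta\left(\frac{2^{\log^*K}\sqrt{\ln(1/\delta)}}{\alpha\,\tau^{1+d/2}}\right).
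\end{equation}
No logarithmic or iterated logarithmic factors are hidden. We also determine the answer for all smaller $\delta$, down to pure differential privacy. In particular, all $K$ order statistics can be released with error about $n^{-2/3}$, even when the universe is far too large to select one good item.

The algorithm, which we call the \emph{noisy flow mechanism}, uses two ideas. First, changing a record moves every point a short distance, so it changes a smoothed histogram of the profile by a \emph{flow} between adjacent grid vertices. We therefore add noise to flows, in proportion to the number of points nearby. A matching argument shows that such noise displaces no point by much, however uneven the density is. Second, the numbers of nearby points can all be estimated by one recursion whose error only doubles each time the size of the universe is exponentiated. The guarantees are Theorems~\ref{thm:privacy} and~\ref{thm:utility}.

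Our lower bounds (Theorem~\ref{thm:lower}) show that the cost of a large universe multiplies the cost of high accuracy. They hold when the scores are plain frequencies. The factor $2^{\log^*K}$ is proved for algorithms that see only the scores, as the exponential mechanism and the large margin mechanism do. For algorithms that may inspect individual records we prove the weaker factor $\sqrt{\log^*K}$, and we do not close that gap.

\section{Background}

This section defines the problem and describes what existing methods give for it.

\subsection{Definitions of Differential Privacy and Profile Release}

Datasets in $\cX^n$ are \emph{neighbors} if they differ in one record. A real function of the dataset is \emph{$t$-Lipschitz} if it changes by at most $t$ between neighbors. We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the sup norm. The number $\log^*x$ is how many times $\log_2$ must be applied to $x$ to reach a value at most $1$. Throughout, $0<\alpha\le1$.

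\begin{definition}[Differential privacy \cite{DMNS06,DKMMN06}]
Random variables $Y,Y'$ are \emph{$(\alpha,\delta)$-close} if $\Pr(Y\in S)\le e^\alpha\Pr(Y'\in S)+\delta$ for all events $S$, and likewise with $Y,Y'$ exchanged. An algorithm is \emph{$(\alpha,\delta)$-private} if its outputs on any two neighbors are $(\alpha,\delta)$-close.
\end{definition}

Iterating the definition gives \emph{group privacy}: outputs on datasets $w$ steps apart are $(w\alpha,e^{w\alpha}\delta/\alpha)$-close.

\begin{definition}[Profile release]
Let $K\ge3$, and let $f:[K]\times\cX^n\to[0,1]^d$ have every coordinate of every $f(i,\cdot)$ be $(1/n)$-Lipschitz. The \emph{profile} of $D$ is the multiset $\{f(i,D):i\in[K]\}$. For multisets of $K$ points, let
\[
 \dist(P,P')=\min_\pi\max_i\|p_i-p'_{\pi(i)}\|,
\]
where $\pi$ ranges over permutations. An algorithm is \emph{$\tau$-accurate} if on every dataset, with probability at least $2/3$, it returns a multiset within distance $\tau$ of the profile. It is \emph{score-based} if its output distribution depends on $D$ only through the labeled array $(f(i,D))_{i\in[K]}$.
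\end{definition}

For $d=1$, the distance is the largest difference between corresponding entries of the sorted lists. The score-based model is a common one in private selection \cite{MS20}. The \emph{counting problem} is the case where a record $D_j$ assigns a vector $D_j(i)\in\{0,1\}^d$ to each item and $f(i,D)=\frac1n\sum_jD_j(i)$.

Our bounds use the abbreviations
\begin{equation}\label{eq:params}
 M=\tau^{-d},\qquad \Lambda=\ln(1/\delta),\qquad R=2^{\max\{0,\ \log^*K-\log^*(\Lambda/M)\}}.
\end{equation}
Always $R\le2^{\log^*K}$, with equality when $\Lambda\le M$.

\subsection{Previous Algorithms for Profile Release}

We know of no earlier study of this problem, but several tools apply. Perturbing all the scores needs a number of records polynomial in $K$. The exponential mechanism \cite{MT07} does better.

\begin{proposition}[Upper bound for pure privacy]\label{prop:pure}
A score-based, $(\alpha,0)$-private, $\tau$-accurate algorithm exists whenever $n\ge C_dM\ln K/(\alpha\tau)$, where $C_d$ depends only on $d$.
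\end{proposition}
\begin{proof}
Take a grid of $O_d(M)$ points that covers the cube to within $\tau/2$. It supports $\exp(O_d(M\ln K))$ multisets of size $K$, and one of them is within $\tau/2$ of the profile. Run the exponential mechanism on these, with distance to the profile as the $(1/n)$-Lipschitz loss.
\end{proof}

For $d=1$ one can use the order of the scores. The sparse vector technique \cite{HR10}, with $O(1/\tau)$ updates along the sorted list, needs about $\tau^{-3/2}\sqrt\Lambda\log K/\alpha$ records. Alternatively, one can locate each of $O(1/\tau)$ levels by private quasi-concave optimization, which was introduced by Beimel, Nissim and Stemmer \cite{BNS13}. Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS23a} showed that one such search has error $\widetilde\Theta(2^{\log^*K})$. Composing their algorithm gives the upper bound in \eqref{eq:main} for $d=1$, up to powers of $\log^*K$ and logarithms of the other parameters. This is the closest earlier work. For $d=1$, our contribution is to remove those factors and prove the joint lower bounds.

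For $d\ge2$ there is no order to use, and separately accurate counts of regions need not determine an accurate profile. Proposition~\ref{prop:pure} is the best bound for large $K$ that we can read off from earlier work. In \eqref{eq:main}, its $\tau^{-1-d}$ becomes $\tau^{-1-d/2}$ and its $\log K$ becomes $2^{\log^*K}$.

\section{The Noisy Flow Mechanism}

We first introduce the search problem that governs the cost, and state the lower bounds. We then give the algorithm and its guarantees.

\subsection{Crossings}

To count the items above a given score is to find where a monotone sequence changes sign.

\begin{definition}[Crossing]
Let $F(1)\le\dots\le F(N-1)$ be real numbers, and put $F(0)=-\infty$ and $F(N)=+\infty$. An index $i\in[N]$ is an \emph{$a$-crossing} if $F(i-1)\le a$ and $F(i)\ge-a$.
\end{definition}

An accurate profile solves about $M$ unrelated crossing problems, one in each cell of side about $\tau$, and a single individual takes part in all of them. This leads to the following theorem, proved in Appendix~\ref{app:lower}.

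\begin{theorem}[Lower bounds]\label{thm:lower}
For each $d$ there is $c_d>0$ with the following property. Let $\tau\le c_d$, $K\ge M^2$ and $0\le\delta\le(\alpha/M)^2$. In \eqref{eq:params}, replace $\Lambda$ by $\min\{\ln(1/\delta),M\ln K\}$. Suppose $\cA$ is $(\alpha,\delta)$-private and $\tau$-accurate for the counting problem.
\begin{enumerate}
\item If $\cA$ is score-based, then
\[ n\ge c_d\,\frac{R\,(\sqrt{M\Lambda}+\Lambda)}{\alpha\tau}. \]
\item For any $\cA$,
\[ n\ge c_d\,\frac{\sqrt{\rho M\Lambda}+\Lambda}{\alpha\tau},\qquad\text{where }\rho=\min\{\log^*K,(M/\Lambda)^{1/3}\}. \]
\end{enumerate}
\end{theorem}

When also $\delta\le K^{-M}$, part 2 shows that Proposition~\ref{prop:pure} is optimal among all algorithms.

\subsection{Algorithm}

A histogram with independent noise in each cell is of little use here. If a large cluster is isolated, its size must be reported exactly, since a missing point could only be matched far away. We use noise that moves mass between adjacent cells and vanishes where there are no points.

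Rescale the cube to $[0,L]^d$ for an integer $L$, and let $V=\{0,\dots,L\}^d$. Let $E$ be the set of grid edges, with $(v,j)$ denoting the edge from $v$ to $v+e_j$. A \emph{flow} is a vector $g\in\mathbb R^E$. Its net inflow at $v$ is
\[ (\partial g)_v=\sum_{j=1}^d(g_{v-e_j,j}-g_{v,j}), \]
where missing edges count as zero. The functions $\phi_v(p)=\prod_j\max\{0,1-|p_j-v_j|\}$ sum to one on the cube. For a multiset $P$, define
\[ \mu_v(P)=\sum_{p\in P}\phi_v(p),\qquad \#_v(P,t)=|\{p\in P:\|p-v\|\le t\}|. \]

Algorithm~\ref{alg:nfm}, which we abbreviate \nfm, has two subroutines. Lemma~\ref{lem:noise} supplies a bounded noise vector that hides any shift of sup norm at most one. Lemma~\ref{lem:search} finds crossings of many sequences at once. Both are in Appendix~\ref{app:privacy}.

\begin{algorithm}[t]
\caption{The noisy flow mechanism $\nfm(\alpha,\delta,\tau,D)$}\label{alg:nfm}
\begin{algorithmic}[1]
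\STATE Let $L=\lceil24/\tau\rceil$, $\eta=L/n$ and $P=\{Lf(i,D):i\in[K]\}$.
\STATE For $v\in V$ and $i\in[K]$, let $r_v(i)$ be the $i$-th smallest distance from $v$ to a point of $P$. Let $F_v(i)=(r_v(i)-5/2)/\eta$.
\STATE\label{step:cap} Find a crossing $i_v$ of each $F_v$ by Lemma~\ref{lem:search}, with total budget $(\alpha/2,\delta/2)$. Let $c_v=i_v-1$. \COMMENT{Capacities.}
\STATE Draw $Z\in[-b,b]^E$ by Lemma~\ref{lem:noise}, with budget $(\alpha/2,\delta/2)$.
\STATE\label{step:flow} Let $\hat\mu=\mu(P)+\partial g$, where $g_{v,j}=\eta c_vZ_{v,j}$. \COMMENT{Noisy flow.}
\STATE\label{step:fit} Using only $c$ and $\hat\mu$, choose a multiset $P'$ of $K$ points in $[0,L]^d$ such that $\#_v(P',3)\ge c_v$ for all $v$, and $\hat\mu=\mu(P')+\partial g'$ for some flow with $|g'_{v,j}|\le\eta bc_v$.
\RETURN $P'/L$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Utility Guarantees}

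Both guarantees assume $0<\tau\le1$, $0<\delta\le1/3$ and
\begin{equation}\label{eq:n}
 n\ge C_d\,\frac{R\,(\sqrt{M\Lambda}+\Lambda)}{\alpha\tau},
\end{equation}
for a sufficiently large constant $C_d$. This condition involves only public parameters.

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Under \eqref{eq:n}, Algorithm~\ref{alg:nfm} is $(\alpha,\delta)$-private.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:utility}
Under \eqref{eq:n}, Algorithm~\ref{alg:nfm} returns a multiset within distance $\tau$ of the profile, with probability one.
\end{theorem}

The proofs are in Appendices~\ref{app:privacy} and~\ref{app:utility}. Together with Proposition~\ref{prop:pure}, they match part 1 of Theorem~\ref{thm:lower} over its entire range. Solving \eqref{eq:n} for $\tau$ shows that $n$ records allow error
\begin{equation}\label{eq:rate}
 \tau_d=O_d\left(\Big(\frac{2^{\log^*K}\sqrt\Lambda}{\alpha n}\Big)^{2/(d+2)}+\frac{2^{\log^*K}\Lambda}{\alpha n}\right).
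\end{equation}

\begin{remark}
For $d=1$, each order statistic is itself $(1/n)$-Lipschitz. We may therefore run \nfm\ on the top $\ell$ values alone, for any public $\ell$, and $K$ is replaced by $\ell$ in \eqref{eq:rate}. If at most $\ell$ items lie within $\gamma$ of the maximum, which is the margin condition of \cite{CHS14}, this releases the scores of all of them with no dependence on the universe size.
\end{remark}

\section{Illustrative Applications}

We apply \nfm\ in the two settings considered in \cite{CHS14}. The corollaries follow from \eqref{eq:rate} by counting along the matching.

\subsection{Private Frequent Itemset Mining}

Each record is a basket of goods from a set $\mathcal I$, and the score of an itemset is the fraction of baskets containing it. Before mining, an analyst must choose a support threshold $t$. A natural guide is the number $N(t)$ of itemsets with frequency at least $t$. One basket can change this number by an amount exponential in its size.

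\begin{corollary}
There is an $(\alpha,\delta)$-private algorithm whose output $\hat N$ always satisfies
\[ N(t+\tau_1)\le\hat N(t)\le N(t-\tau_1)\qquad\text{for all }t, \]
where $\tau_1$ is given by \eqref{eq:rate} with $\log^*K=1+\log^*|\mathcal I|$.
\end{corollary}

This covers itemsets of all sizes and baskets of any length. The sparse vector bound would have a factor $|\mathcal I|^{2/3}$ in its error, since here $\log_2K=|\mathcal I|$.

\subsection{Private PAC Learning}

Let $\mathcal H$ be a class of $K$ classifiers. The computable shell bounds of Langford and McAllester \cite{LM04} use the number of classifiers at each level of empirical error. One may also record, for each classifier, the fractions of the sample that are false positives and false negatives.

\begin{corollary}
Each of the following can be released with $(\alpha,\delta)$-privacy:
\begin{enumerate}
\item the sorted empirical errors of all classifiers in $\mathcal H$, to within $\tau_1$;
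\item the multiset of their false positive and false negative pairs, to within $\tau_2$.
\end{enumerate}
\end{corollary}

For fixed $\alpha$ and $K$, and $\delta$ polynomially small in $n$, the error $\tau_1$ is $o(n^{-1/2})$. So privacy blurs the shell boundaries less than sampling does. With two criteria the error is $O(n^{-1/2}\log^{1/4}n)$.

\section{Additional Related Work}

When each individual affects one item, the profile is known as an anonymized histogram, and its private release is well understood \cite{HRMS10,Sur19,Man22}. Private synthetic measures \cite{BSV24} also approximate a point set in a transportation distance, but there each individual owns one point. In our problem each individual moves every point. Gaps in sorted scores are used for top-$k$ selection in \cite{DR19,ZW22}, which do not release the whole list.

Several ingredients of our proofs come from earlier work. The recursion on scales in Lemma~\ref{lem:search} is a form of the one in \cite{BNS13}. Calibrating noise to a private bound on local sensitivity goes back to Dwork and Lei \cite{DL09}. The link between bounded flows and matchings of bounded length is known from the study of uniformly spread measures \cite{ST07}. The error bound in Lemma~\ref{lem:noise} is Theorem~4 of \cite{CLNSS23b}, which builds on \cite{DK22,GKM21}. We need noise that is additive and independent of the data, so we give a direct construction. Its random scale is in the spirit of \cite{HT10}.

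For the lower bounds, Bun, Nissim, Stemmer and Vadhan \cite{BNSV15} proved that one interior point problem needs $\Omega(\log^*K)$ records, and Lemma~\ref{lem:code} is their fingerprinting code. Lemma~\ref{lem:double} is the doubling reduction of \cite{CLNSS23a}. We combine these with the correlation method of Tardos \cite{Tar08}, brought to privacy in \cite{BUV14}, and with the group privacy argument of \cite{SU16}. Placing many hard instances side by side resembles the embedding used for continual release in \cite{JRSS23}.

\section{Conclusion and Future Work}

Discarding the labels of $K$ scores reduces the dependence on $K$ in the cost of releasing them to $2^{\log^*K}$. We have determined that cost up to a constant factor for score-based algorithms, in every fixed dimension.

For unrestricted algorithms, the correct factor lies between $\sqrt{\log^*K}$ and $2^{\log^*K}$, and remains open. Our constants grow exponentially with $d$. We have also not addressed the running time of Step~\ref{step:fit}, which is a search that does not touch the data.

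\appendix

\section{Privacy Analysis}\label{app:privacy}

We analyze the noise, the search and the flow in turn. They are joined by the following form of composition.

\begin{lemma}\label{lem:compose}
Let $T$ be $(\alpha_1,\delta_1)$-private. Suppose that for all neighbors $D,D'$ and every possible output $t$ of $T(D)$, the variables $B(t,D)$ and $B(t,D')$ are $(\alpha_2,\delta_2)$-close. Then releasing $t=T(D)$ followed by $B(t,D)$ is $(\alpha_1+\alpha_2,\delta_1+\delta_2)$-private.
\end{lemma}
\begin{proof}
For an event $S$, let $u(t)=\min\{1,e^{\alpha_2}\Pr((t,B(t,D'))\in S)\}$. The probability of $S$ under $D$ is at most $\E u(T(D))+\delta_2$. Since $0\le u\le1$, this is at most $e^{\alpha_1}\E u(T(D'))+\delta_1+\delta_2$.
\end{proof}

\subsection{Bounded Noise}

\begin{lemma}\label{lem:noise}
For $k\ge1$ and $0<\delta\le1/3$, there is a random vector $Z\in[-b,b]^k$, with $1\le b=O((\sqrt{k\Lambda}+\Lambda)/\alpha)$, such that $Z$ and $Z+u$ are $(\alpha,\delta)$-close whenever $\|u\|\le1$.
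\end{lemma}
\begin{proof}
Put $\Lambda'=\ln(2/\delta)$, $\lambda=4\Lambda'/\alpha$ and $r_0=\max\{72\lambda,120\sqrt{k\Lambda'}/\alpha\}$. Let $X$ have independent coordinates of density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. We first show that for $r\ge r_0$ and every event $S$,
\begin{equation}\label{eq:scale}
 \Pr(rX+u\in S)\le e^{\alpha/2}\Pr((r+2)X\in S)+\delta/2.
\end{equation}

Fix a coordinate $i$, and write $x=X_i$ and $y=(rx+u_i)/(r+2)$. At the point $rx+u_i$, the density of $(r+2)X_i$ divided by that of $rX_i+u_i$ equals $W_i^2$, where
\[ W_i=\sqrt{\frac r{r+2}}\cdot\frac{1-y^2}{1-x^2}. \]
We have $|y|<1$, $|y^2-x^2|\le6/r$ and $\sqrt{r/(r+2)}\ge1-1/r$. These give three estimates.
\begin{itemize}
\item If $|x|\ge1/2$ then $|y|\le|x|$, and otherwise $1-x^2\ge3/4$. In both cases $W_i\ge1-9/r\ge e^{-18/r}$.
\item Since $|(1-x^2)(1-W_i)|\le7/r$, we have $\E(1-W_i)^2\le92/r^2$.
\item The quantity $1-\E W_i^2$ is the probability that $(r+2)X_i$ falls outside $[u_i-r,u_i+r]$. It is at most $\Pr(|X_i|>1-3/r)\le216/r^3\le12/r^2$.
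\end{itemize}
Adding the last two gives $2\E(1-W_i)\le104/r^2$. As $1\le\lambda\le r/72$, Taylor's theorem and the first estimate give
\[ W_i^{-2\lambda}\le1+2\lambda(1-W_i)+3e\lambda^2(1-W_i)^2. \]
Hence $\E W_i^{-2\lambda}\le\exp(900\lambda^2/r^2)$. By Markov's inequality, the likelihood ratio $\prod_iW_i^{-2}$ exceeds $e^{\alpha/2}$ with probability at most $\exp(900k\lambda^2/r^2-\lambda\alpha/2)\le\delta/2$. This proves \eqref{eq:scale}.

Now draw $J\in\{0,\dots,\lceil2\Lambda'/\alpha\rceil\}$ with $\Pr(J=j)\propto e^{-\alpha j/2}$, and let $Z=(r_0+2J)X$. The last value of $J$ has probability at most $\delta/2$. Every other value has $\Pr(J=j)=e^{\alpha/2}\Pr(J=j+1)$. Averaging \eqref{eq:scale} therefore gives $\Pr(Z+u\in S)\le e^\alpha\Pr(Z\in S)+\delta$. For the reverse inequality, apply this to $-u$ and $S-u$.
\end{proof}

\subsection{Finding the Crossings}

\begin{lemma}\label{lem:search}
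Let $N\ge2$ and $0<\delta\le1/3$. Suppose the data determine $m$ nondecreasing sequences of length $N-1$, with all entries $1$-Lipschitz. There is an $(\alpha,\delta)$-private algorithm, using only these sequences, that always returns an $a$-crossing of each, where
\[ a=O\left(2^{\max\{0,\ \log^*N-\log^*(\Lambda/m)\}}\,\frac{\sqrt{m\Lambda}+\Lambda}{\alpha}\right). \]
\end{lemma}
\begin{proof}
\emph{Parameters.} Let $N_0=\lceil\Lambda/m\rceil$ and $N_j=2^{N_{j-1}}$. Let $h\ge0$ be least with $N_h\ge N$, so that $h\le\max\{0,\log^*N-\log^*N_0+1\}$. Stage $j$ has budget $(\alpha_j,\delta_j)=(\alpha,\delta)/((j+1)(j+2))$. These budgets sum to at most $(\alpha,\delta)$. Let $b_j$ be the bound of Lemma~\ref{lem:noise} in dimension $3m$ at budget $(\alpha_j,\delta_j)$. Define
\[ a_0=\frac2{\alpha_0}\Big(\Lambda+\ln\frac4{\delta_0}\Big),\qquad a_j=2a_{j-1}+2+2b_j. \]
With $Q=(\sqrt{m\Lambda}+\Lambda)/\alpha$, we have $a_0=O(Q)$ and $b_j=O((j+1)^3Q)$. Therefore
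\[ a_h=2^h\Big(a_0+\sum_{j=1}^h2^{-j}(2+2b_j)\Big)=O(2^hQ). \]
We take $a=a_h$.

\emph{Shorter sequences.} Extend each input sequence $F$ to a sequence $F_h$ of length $N_h-1$ by repeating the value $\max\{F(N-1),a_h+1\}$. Any $a_h$-crossing of $F_h$ is at most $N$ and is an $a_h$-crossing of $F$.

Given $F_j$ with $j\ge1$, a \emph{block of scale $s$} is an interval $[p,p+2^s]\subseteq[0,N_j]$ with $p$ divisible by $2^s$. For $1\le s\le N_{j-1}$, set
\[ G_j(s)=\max_{\text{blocks }[p,p+2^s]}\min\{-F_j(p),\,F_j(p+2^s)\},\qquad F_{j-1}(s)=G_j(s)-a_{j-1}-2. \]
Blocks are nested, so $G_j$ is nondecreasing. It is $+\infty$ at $s=N_{j-1}$, and finite and $1$-Lipschitz at smaller $s$. Thus $F_{j-1}$ is a sequence of the same kind, of length $N_{j-1}-1$. Stage $j=0,1,\dots,h$ will find an $a_j$-crossing of each of the $m$ sequences $F_j$.

\emph{Stage $0$.} The loss of a tuple in $[N_0]^m$ is the least $t\ge0$ for which all its entries are $t$-crossings. This is $1$-Lipschitz and has minimum zero. Sample a tuple with probability proportional to $\exp(-\alpha_0\cdot\text{loss}/2)$, which is $(\alpha_0,0)$-private. Since $m\ln N_0\le\Lambda$, the loss exceeds $a_0$ with probability at most $\delta_0/4$. In that event, substitute a tuple of loss zero. The result is $(\alpha_0,\delta_0)$-private, because $(1+e^{\alpha_0})\delta_0/4\le\delta_0$.

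\emph{Stage $j\ge1$.} For each sequence we hold an $a_{j-1}$-crossing $s$ of $F_{j-1}$. By definition,
\begin{equation}\label{eq:scale-found}
 G_j(s)\ge2,\qquad\text{and}\qquad s=1\ \text{ or }\ G_j(s-1)\le2a_{j-1}+2.
\end{equation}
Release the unique block $[p,q]$ of scale $s$ with $F_j(p)<0\le F_j(q)$. By \eqref{eq:scale-found}, in fact $F_j(p)\le-2$ and $F_j(q)\ge2$. Every neighboring dataset therefore gives the same block.

Next release the values of $F_j$ at $p$, $(p+q)/2$ and $q$, for all $m$ sequences together, with noise from Lemma~\ref{lem:noise}. Infinite values are public and are left unchanged. Lemma~\ref{lem:compose} shows that the stage costs $(\alpha_j,\delta_j)$.

If $s=1$, return $p+1$ when its noisy value is nonnegative, and $p+2$ otherwise. This is a $b_j$-crossing. If $s>1$, one half of the block contains the sign change. By \eqref{eq:scale-found}, that half has an endpoint where $|F_j|\le2a_{j-1}+2$. Return whichever of the three points has the smallest noisy absolute value. There $|F_j|\le a_j$, so it is an $a_j$-crossing.
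\end{proof}

\subsection{Neighboring Profiles Differ by a Small Flow}

\begin{lemma}\label{lem:flow}
Let $P,\tilde P$ be multisets in $[0,L]^d$ with $\dist(P,\tilde P)\le\eta\le1$. Then $\mu(\tilde P)-\mu(P)=\partial g$ for a flow with $|g_{v,j}|\le\eta\,\#_v(P,2)$.
\end{lemma}
\begin{proof}
For an edge $(v,j)$, let
\[ w_{v,j}(x)=\mathbf 1\{v_j<x_j<v_j+1\}\prod_{l\ne j}\max\{0,1-|x_l-v_l|\}. \]
This lies in $[0,1]$ and vanishes unless $\|x-v\|<1$. Away from integer $x_j$, the derivative of $\phi_v$ in direction $j$ is $w_{v-e_j,j}-w_{v,j}$.

Move each $p\in P$ to its partner in $\tilde P$, one coordinate at a time. Let $g_{v,j}$ be the sum over $p$ of the signed integral of $w_{v,j}$ along its move in direction $j$. Then $\partial g=\mu(\tilde P)-\mu(P)$. Each point contributes at most $\eta$ in absolute value, and contributes nothing unless $\|p-v\|\le2$.
\end{proof}

\subsection{Privacy of Algorithm~\ref{alg:nfm}}

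\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
A change of one record moves every point of $P$ by at most $\eta$. Hence the entries of each $F_v$ are $1$-Lipschitz. Step~\ref{step:cap} applies Lemma~\ref{lem:search} with $N=K+1$ and $m=|V|\le26^dM$. Changing the argument of $\log^*$ by a constant factor changes its value by a bounded amount. So the search error $a$ and the noise bound $b$ are both $O_d(R(\sqrt{M\Lambda}+\Lambda)/\alpha)$. For large enough $C_d$, condition \eqref{eq:n} gives
\begin{equation}\label{eq:small}
 \eta\le1,\qquad \eta a<1/2,\qquad 2\eta b\le4/(d\,7^d).
\end{equation}
An $a$-crossing $i_v$ then has $r_v(i_v-1)<3$ and $r_v(i_v)>2$, whenever these distances are defined. Thus we always have
\begin{equation}\label{eq:cap}
 \#_v(P,2)\le c_v\le\#_v(P,3).
\end{equation}

Fix capacities satisfying \eqref{eq:cap}, and let $\tilde P$ come from a neighboring dataset. By Lemma~\ref{lem:flow}, $\mu(\tilde P)-\mu(P)$ is the net inflow of a flow $(\eta c_vu_{v,j})$ with $\|u\|\le1$. The two versions of $\hat\mu$ in Step~\ref{step:flow} are therefore the images of $Z$ and $Z+u$ under the same map. They are $(\alpha/2,\delta/2)$-close by Lemma~\ref{lem:noise}. By Lemma~\ref{lem:compose}, the pair $(c,\hat\mu)$ is $(\alpha,\delta)$-private, and the output is a function of this pair.
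\end{proof}

\section{Utility Analysis}\label{app:utility}

The next lemma is a converse to Lemma~\ref{lem:flow}. It needs no lower bound on the density of points.

\begin{lemma}\label{lem:hall}
Let $P,P'$ be multisets of $K$ points in $[0,L]^d$. Suppose $\mu(P)-\mu(P')=\partial g$, where
\[ |g_{v,j}|\le\frac4{d\,7^d}\,c_v\qquad\text{and}\qquad c_v\le\min\{\#_v(P,3),\#_v(P',3)\}. \]
Then $\dist(P,P')\le24$.
\end{lemma}
\begin{proof}
Let $S$ be a nonempty sub-multiset of $P$, and let $r(x)$ be the distance from $x$ to $S$. Let $T$ consist of the points $p'\in P'$ with $r(p')\le24$. By Hall's theorem, it suffices to prove $|S|\le|T|$.

Let $\psi(v)$ be $(20-r(v))/16$ clipped to $[0,1]$, and put $\bar\psi(p)=\sum_v\phi_v(p)\psi(v)$. Then $\bar\psi=1$ on $S$ and $\bar\psi=0$ on $P'\setminus T$. Define the nonnegative quantities
\[ X=\sum_{p\in P\setminus S}\bar\psi(p),\qquad Y=\sum_{p'\in T}(1-\bar\psi(p')). \]
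Let $B$ be the set of vertices $v$ with $\psi(v+e_j)\ne\psi(v)$ for some edge $(v,j)$. Summation by parts gives
\begin{equation}\label{eq:hall}
 |S|-|T|+X+Y=\sum_v\psi(v)(\partial g)_v=\sum_{(v,j)}g_{v,j}\big(\psi(v+e_j)-\psi(v)\big)\le\frac1{4\cdot7^d}\sum_{v\in B}c_v.
\end{equation}

Each $v\in B$ has $3<r(v)<21$. A point $p$ within distance $3$ of $v$ therefore has $0<r(p)<24$, and it also satisfies $|\bar\psi(p)-\psi(v)|\le1/4$. There are two cases.
\begin{itemize}
\item If $\psi(v)\ge1/2$, at least $c_v$ points of $P\setminus S$ are within $3$ of $v$, and each contributes at least $1/4$ to $X$.
\item If $\psi(v)<1/2$, at least $c_v$ points of $T$ are within $3$ of $v$, and each contributes at least $1/4$ to $Y$.
\end{itemize}
A point is within distance $3$ of at most $7^d$ vertices. Hence $\sum_{v\in B}c_v\le4\cdot7^d(X+Y)$, and \eqref{eq:hall} gives $|S|\le|T|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
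By \eqref{eq:cap} and $\|Z\|\le b$, the true multiset $P$ is a valid choice in Step~\ref{step:fit}, so a choice exists. Any valid $P'$ satisfies $\mu(P)-\mu(P')=\partial(g'-g)$, with $|g'_{v,j}-g_{v,j}|\le2\eta bc_v$. By \eqref{eq:small}, \eqref{eq:cap} and Lemma~\ref{lem:hall}, we have $\dist(P,P')\le24$. After rescaling, the error is at most $24/L\le\tau$.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

Assume the hypotheses of Theorem~\ref{thm:lower}, with $\Lambda=\min\{\ln(1/\delta),M\ln K\}$. By taking $c_d$ small, we may assume that $M$, $K$ and $\Lambda\ge\ln M$ exceed any given constant depending on $d$. Set
\[ m=\lfloor1/(15\tau)\rfloor^d-1,\qquad \varepsilon=\frac{m\Lambda}{32M},\qquad w=\lfloor\varepsilon/\alpha\rfloor,\qquad \delta'=e^\varepsilon\delta/\alpha. \]
Then $m\le M$ and $m=\Theta_d(M)$. Also $\varepsilon$ is large, $w=\Theta_d(\Lambda/\alpha)$, and
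\begin{equation}\label{eq:deltaprime}
 \delta'\le\delta^{3/4}/\alpha\le M^{-3/2}.
\end{equation}
Outputs of $\cA$ on datasets at most $w$ steps apart are $(\varepsilon,\delta')$-close.

\subsection{From Profiles to Many Medians}

A \emph{solver} receives a matrix $x\in[N]^{s\times m}$ and returns a number for each column. It solves the \emph{interior problem} with success $\sigma$ if, for every input and every column, its answer lies between the smallest and largest entries of that column with probability at least $\sigma$. The \emph{upper median problem} is the same, with the smallest entry replaced by the $\lceil s/2\rceil$-th largest.

Let $U_c(i)=|\{j:x_{jc}\ge i\}|$. A solver is \emph{row-private} if its outputs are $(\varepsilon,\delta')$-close on inputs that differ in one row. Following \cite{CLNSS23a}, it is \emph{cumulatively private} if this holds whenever every $U_c(i)$ changes by at most one.

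\begin{lemma}\label{lem:embed}
Let $N\le\sqrt K$, and let $k$ be a positive integer with $5\tau n\le wk$.
\begin{enumerate}
\item For some $s\le k$, there is a row-private upper median solver with $s$ rows and success $2/3$.
\item If $\cA$ is score-based, there is a cumulatively private interior solver with $k$ rows and success $2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show $\tau n\ge1$. Suppose not. For $\ell\in[K]$, let the first $\min\{n,2\}$ records assign $e_1$ to items $1,\dots,\ell$, with all other entries zero. These $K$ profiles are more than $2\tau$ apart, so their accuracy events are disjoint. One of these events has probability at most $1/K$ on the zero dataset. Privacy then gives $2/3\le e^2/K+(1+e)\delta$, which is false.

Let $A=\lfloor4\tau n\rfloor+1$, so $4\tau n<A\le5\tau n\le wk$. We describe scores multiplied by $n$. Give each column $c$ its own nonzero offset
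\[ o_c\in3A\cdot\{0,\dots,\lfloor1/(15\tau)\rfloor-1\}^d. \]
All offset coordinates are at most $n-3A$. Use $mN\le K$ items $(c,i)$, and leave the other items at the origin. Item $(c,i)$ will have score $o_c+H_c(i)e_1$, for a height $0\le H_c(i)\le2A$ specified below.

The segments $o_c+[0,2A]e_1$ are at distance at least $A$ from one another and from the origin. Run $\cA$. For column $c$, return the number of output points that are within $\tau n$ of its segment and whose first coordinate exceeds that of $o_c$ by more than $\tau n$. When $\cA$ is accurate, this number lies between
\begin{equation}\label{eq:decode}
 |\{i:H_c(i)>2\tau n\}|\qquad\text{and}\qquad|\{i:H_c(i)>0\}|.
\end{equation}

For part 1, let $w'=\min\{w,A\}$ and $s=\lceil A/w'\rceil$. Then $s\le k$ and $A\le w's\le2A$. Row $j$ becomes $w'$ identical records, each assigning $\mathbf 1\{x_{jc}\ge i\}e_1$ to item $(c,i)$. The remaining records are fixed and supply the offsets. Thus $H_c=w'U_c$, and \eqref{eq:decode} gives an upper median. A change of one row changes at most $w$ records.

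For part 2, take $H_c(i)=\lfloor AU_c(i)/k\rfloor$. Now \eqref{eq:decode} gives an interior point. If each $U_c(i)$ changes by at most one, each height changes by at most $\lceil A/k\rceil\le w$. Any two count arrays $y,y'$ at sup distance one come from some pair of neighboring datasets: let $n-1$ common records supply the entrywise minimum $\min\{y,y',n-1\}$. Since $\cA$ is score-based, we can chain $w$ such comparisons, and this gives cumulative privacy.
\end{proof}

\subsection{Hardness of Many Medians}

We identify strings of a fixed length over $\{0,\dots,B-1\}$ with positive integers, in lexicographic order. For $r\ge1$, let $T_r$ be the exponential tower of $r$ copies of $40r$.

\begin{lemma}[\cite{BNSV15}]\label{lem:code}
There is a joint distribution of points $z_1,\dots,z_r\in[T_r]$ and a map $\tr$ from integers to $[r]\cup\{\bot\}$ with these properties.
\begin{enumerate}
\item If $\min_gz_g\le y\le\max_gz_g$, then $\tr(y)\ne\bot$.
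\item If $y$ is computed from the points other than $z_g$ and from independent randomness, then $\Pr(\tr(y)=g)\le1/(40r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $B=40r$ and add points one at a time. The first point is uniform on $[B]$, and only its own value is traced to it.

Given $t$ points in $[N]$, draw an independent uniform string $u$ of length $N$. Replace each $z_g$ by the first $z_g$ digits of $u$ followed by zeros, and add $u$ as point $t+1$. To trace $y$, let $\ell$ be the length of its common prefix with $u$. Return $t+1$ if $\ell$ exceeds every old point, and the old value of $\tr(\ell)$ otherwise. Integers outside the domain are traced to $\bot$.

A string between the new points has $\ell$ at least the smallest old point, so property 1 is preserved. For $g\le t$, property 2 is inherited, because $\ell$ is then computed from the other old points and independent randomness. For $g=t+1$, tracing requires $y$ to match the digit of $u$ just after the longest revealed prefix. This has probability at most $1/B$.
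\end{proof}

Put $N_0=\max\{41,\lfloor e^{\Lambda/(2M)}\rfloor\}$, and note that $N_0\le\sqrt K$.

\begin{lemma}\label{lem:base}
No row-private upper median solver has success $3/5$ in either of these cases:
\begin{enumerate}
\item $s=1$ and $N=N_0$;
\item $s\le rk$ and $N\ge T_r+1$, for integers $1\le r\le k$ with $1600\,rk^2\Lambda\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case 1.} Choose the single row uniformly. The solver recovers at least half its entries with probability at least $1/5$. When run on a fixed row instead, it agrees with the random row in that many entries with probability at most $2^mN_0^{-m/2}\le N_0^{-m/4}\le e^{-2\varepsilon}$. Here we used $\ln N_0\ge\Lambda/(4M)$. Privacy gives $1/5\le e^{-\varepsilon}+\delta'$, which is false.

\emph{Case 2.} In this case $\Lambda<M$, so $e^{-\Lambda}=\delta$. Split the rows into $r$ groups of size at most $k$, allowing empty groups. Let $g(j)$ be the group of row $j$. Define $\theta_0\in(0,\pi/4)$ by $\sin^2\theta_0=1/(40rk)$, and let $\theta_1=\pi/2-\theta_0$.

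For each column $c$, independently draw $(z_{c1},\dots,z_{cr},\tr_c)$ from Lemma~\ref{lem:code}. Draw independent uniform angles $\theta_{cg}\in[\theta_0,\theta_1]$, and let $p_{cg}=\sin^2\theta_{cg}$. Given these, draw independent bits $b_{jc}$ of mean $p=p_{c,g(j)}$, and set
\[ x_{jc}=1+b_{jc}z_{c,g(j)},\qquad \xi_{jc}=\frac{b_{jc}-p}{\sqrt{p(1-p)}}. \]
Given the angles, $\xi_{jc}$ has mean zero, variance one and absolute value at most $\beta=\sqrt{40rk}$. Let $y_c$ be the solver's answers, and define
\[ I_{cg}=\mathbf 1\{\tr_c(y_c-1)=g\},\qquad S_j=\sum_c\frac2\pi(\theta_1-\theta_{c,g(j)})\,I_{c,g(j)}\,\xi_{jc}. \]
We bound $\sum_j\E S_j$ from both sides.

\emph{Accuracy makes the sum large.} The distribution of the bits is invariant under complementing all of them. So with probability at least $1/2$, column $c$ has at least $\lceil s/2\rceil$ bits equal to one. A correct answer is then traced to some group. Hence $\sum_g\E I_{cg}\ge3/10$.

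Fix $c,g$, and let $q(\theta)=\E[I_{cg}\mid\theta_{cg}=\theta]$. If all bits of group $g$ in column $c$ are zero, the input does not use $z_{cg}$. Lemma~\ref{lem:code} therefore gives
\[ q(\theta_0)\le k\sin^2\theta_0+\frac1{40r}=\frac1{20r}. \]
Differentiating the Bernoulli likelihood gives
\[ q'(\theta)=2\,\E\Big[I_{cg}\sum_{j:g(j)=g}\xi_{jc}\Bigm|\theta_{cg}=\theta\Big]. \]
Integration by parts gives $\E[(\theta_1-\theta_{cg})q'(\theta_{cg})]=\E I_{cg}-q(\theta_0)$. Summing over $c$ and $g$, we obtain
\begin{equation}\label{eq:large}
 \sum_j\E S_j\ge\frac m\pi\Big(\frac3{10}-\frac1{20}\Big)\ge\frac m{13}.
\end{equation}

\emph{Privacy makes the sum small.} Let $J_g=\sum_cI_{cg}$, so $\sum_gJ_g\le m$. Put $\lambda=1/(40k)$. Since $r\le k$, we have $\lambda\beta\le1$.

Fix $j$. Suppose the solver is run with row $j$ replaced by all ones, while $S_j$ still uses the original bits. Given the codes, the angles and the output, the variables $\xi_{jc}$ remain independent, with mean zero and variance one. Their coefficients in $S_j$ lie in $[0,I_{c,g(j)}]$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E\exp(\lambda S_j-\lambda^2J_{g(j)})\le1$. So the event
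\[ S_j>\lambda J_{g(j)}+\Lambda/\lambda \]
has probability at most $\delta$ in this experiment.

With the codes, angles and bits fixed, this event is a set of outputs. By row privacy, its probability in the original experiment is at most $e^\varepsilon\delta+\delta'\le2\delta'$. Always $|S_j|\le m\beta$. Summing over the rows gives
\[ \sum_j\E S_j\le\lambda km+\frac{rk\Lambda}{\lambda}+2rk\,m\beta\delta'\le\frac m{40}+\frac m{40}+\frac{13m}{\sqrt M}. \]
The last step uses \eqref{eq:deltaprime} and $(rk)^{3/2}\le rk^2\le M$. For large $M$ this contradicts \eqref{eq:large}.
\end{proof}

\subsection{Doubling the Number of Rows}

\begin{lemma}[after \cite{CLNSS23a}]\label{lem:double}
Suppose there is a cumulatively private interior solver with $2k$ rows, domain $[B^N]$ and success $\sigma$. Then there is one with $k$ rows, domain $[N]$ and success $\sigma-1/B$.
\end{lemma}
\begin{proof}
For each column, draw an independent uniform string $u$ of length $N$. Replace each entry $x$ by two strings $u^-(x)\le u\le u^+(x)$. Both start with the first $x$ digits of $u$. The first continues with zeros, and the second with the digit $B-1$. Run the given solver, and return the length of the common prefix of its answer with $u$.

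For privacy, fix $u$ and a threshold $y$. If $y\le u$, the new entries that are at least $y$ are all $k$ upper strings, together with the lower strings whose $x$ lies above some cutoff. If $y>u$, they are the upper strings whose $x$ lies below some cutoff. The cutoffs depend only on $u$ and $y$. In both cases, the count changes by at most one when the original cumulative counts do.

An interior answer shares with $u$ a prefix at least as long as the smallest original entry. To share a prefix longer than the largest entry, it must match a digit that is independent of the solver's input. This has probability at most $1/B$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} Let $s=\max\{1,\lfloor\sqrt{m/(1600\Lambda)}\rfloor\}$. By Lemma~\ref{lem:base}, using $r=1$ in its second case, no row-private upper median solver with $s$ rows and domain $[N_0]$ has success $3/5$.

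It follows that no cumulatively private interior solver with $\lceil s/2\rceil$ rows and domain $[N_0]$ has success $3/5$. Otherwise we could apply it to the top $\lceil s/2\rceil$ entries of each column. Their cumulative counts are $\min\{U_c(i),\lceil s/2\rceil\}$, which change by at most one when a row changes.

Put $B_j=2^{j+4}$ and $N_j=B_j^{N_{j-1}}$ for $j\ge1$. Let $h\ge0$ be largest with $N_h\le\sqrt K$. We have $2/3-\sum_j1/B_j>3/5$. So by Lemma~\ref{lem:double}, no cumulatively private interior solver with $2^h\lceil s/2\rceil$ rows and domain $[N_h]$ has success $2/3$. Lemma~\ref{lem:embed} now gives
\[ 5\tau n>w\,2^h\lceil s/2\rceil=\Omega_d\big(2^h(\sqrt{M\Lambda}+\Lambda)/\alpha\big). \]

It remains to bound $h$. Since $N_{j-1}\ge j+4$, we have $\log_2(N_j^3)\le N_{j-1}^3$. Also $N_{h+1}^3>K$ and $N_0^3\le2^{N_0}$. Hence
\[ \log^*K\le h+2+\log^*N_0\le h+6+\log^*(\Lambda/M), \]
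and so $2^h\ge R/64$.

\emph{Part 2.} Lemma~\ref{lem:embed} and the first case of Lemma~\ref{lem:base} give $5\tau n>w=\Omega_d(\Lambda/\alpha)$. If $m<1600\Lambda$, then $\sqrt{\rho M\Lambda}=O_d(\Lambda)$ and we are done. Otherwise, take
\[ r=\max\left\{1,\ \left\lfloor\min\left\{\frac{\log^*K-4}2,\ \Big(\frac m{1600\Lambda}\Big)^{1/3}\right\}\right\rfloor\right\},\qquad k=\left\lfloor\sqrt{\frac m{1600\,r\Lambda}}\right\rfloor. \]
Then $r\le k$ and $r=\Omega_d(\rho)$.

The same estimate on cubes, applied to the tower $T_r$, gives $\log^*(T_r^3)\le r+\log^*(40r)\le2r+3$. If $r>1$, this is less than $\log^*K$, so $T_r^3<K$. If $r=1$, then $T_r=40$. In both cases $T_r+1\le\sqrt K$. Lemma~\ref{lem:embed} and the second case of Lemma~\ref{lem:base} give
\[ 5\tau n>w\,rk=\Omega_d\big(\sqrt{\rho M\Lambda}/\alpha\big). \]
Averaging the two lower bounds on $5\tau n$ finishes the proof.
\end{proof}

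\end{document}
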